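# The Price of Encoding States Separately in Optimal Transport World Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much is lost when the transport problem behind Optimal Transport MDPs (OT-MDPs) is restricted to encoders that act on one state at a time. We consider a fixed policy, rewards in $[0,1]$, an effective horizon $H=1/(1-\gamma)\ge2$, and $k$-state latent models that reproduce the encoded transition distribution and average rewards exactly. The cost is the mean error of the normalised latent values. With unrestricted couplings, the optimal worst-case cost is $\Theta(1/k)$. With stochastic state encoders, it is $\Theta(\min\{1,1/k+H/k^2\})$, which improves on the classical $\sqrt H/k$ guarantee for state aggregation when $k\gg\sqrt H\gg1$. For deterministic encoders, the classical guarantee is tight up to a logarithmic factor, even for the best partition. We also compare encoders on individual environments. When a state encoder may use $\beta k$ states, for a fixed $\beta\ge3$, its largest ratio to the unrestricted $k$-state optimum is $\Theta(1+H/k)$ in the stochastic case and $\Theta(H)$ in the deterministic case.

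## KEYWORDS

Reinforcement learning, Optimal transport, State aggregation, Lower bounds

## 1 INTRODUCTION

*World models* allow a reinforcement learning (RL) agent to evaluate its behaviour in a small latent environment. Röpke et al. [12] propose *Optimal Transport MDPs* (OT-MDPs), which learn such a model by transporting real transitions to latent ones. Their main cost function, *value equivalence*, charges for the difference between real and latent values.

A central step in their derivation replaces the search over all couplings of transitions by a search over *state encoders*, which map the two ends of a transition separately. The requirement that encoded and latent transitions have the same distribution then determines the latent dynamics, and with them the latent values. An encoder that groups states of nearly equal value can therefore still incur a large cost. This raises the question of how well the *best* state encoder can do.

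We answer this question for a fixed policy, rewards in $[0,1]$ and $H=1/(1-\gamma)\ge2$, with exactly matched transitions and averaged latent rewards. Table 1 summarises the results. Our main construction, *balanced rounding*, is a stochastic encoder whose Bellman residual vanishes at all but three latent states. It is optimal up to constants in the senses of Table 1, and removes the dependence on the horizon once $k\ge H$. In contrast, deterministic encoders can lose a factor of order $H$ at every latent size. At $k\approx H$, their worst-case cost is $\Omega(1/(\sqrt H\log H))$, compared with $\Theta(1/H)$ for balanced rounding.

| Encoder | Optimal worst-case cost with $k$ states | Largest ratio to the unrestricted $k$-state optimum, using $\beta k$ states |
|---|---|---|
| Unrestricted | $\Theta(1/k)$ | – |
| Stochastic state encoder | $\Theta(\min\{1,\,1/k+H/k^2\})$ | $\Theta(1+H/k)$ |
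| Deterministic state encoder | $\min\{1,\sqrt H/k\}$, up to a factor $O(\log(2+k/\sqrt H))$ | $\Theta(H)$ |

**Table 1: Normalised value cost under exact matching. In the last column, $k,\beta\ge3$ are integers and the constants may depend on $\beta$.**

## 2 RELATED WORK

**Transport-based world models.** Bousquet et al. [3] express optimal transport as an optimisation over encoders. Delgrange et al. [6] apply this to transitions with a reconstruction cost, and OT-MDPs [12] allow general costs. Deep SPI [5] derives policy improvement guarantees from local model losses. These works bound value errors in terms of the losses attained. We ask which cost is attainable with a given number of latent states.

**State aggregation.** The models we study are those solved by temporal-difference (TD) learning under hard or soft aggregation [14]. For hard aggregation, the TD error in the stationary $L_2$ norm is at most $(1-\gamma^2)^{-1/2}$ times the approximation error [15, 16]. With equal-width value bins, this gives $\sqrt H/(2k)$, the best earlier guarantee for our problem that we know of. Lower bounds on such approximation factors [2, 10] take the features as given, whereas ours hold for every encoder, including those designed with full knowledge of the environment. Hutter [9] aggregates by value without requiring Markov latent dynamics, and Grimm et al. [7] show that fitting transitions can be a poor use of limited model capacity. Stochastic aggregation is also known to help for information-theoretic objectives [1].

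**Discretisation.** Unbiased rounding to neighbouring nodes is the basis of dual quantisation [11], and placing nodes by equalising a local quantity is classical [4]. Our contribution is a placement that makes Bellman residuals cancel for arbitrary dynamics. Our basic hard instance uses the tendency of discretised diffusions to mix too quickly, which is familiar from Markov state models [13].

## 3 BACKGROUND

### 3.1 Markov Chains and Values

A fixed policy turns an MDP into a Markov chain $\mathcal M$ with transition function $\mathbf P$, reward function $\mathcal R:\mathcal S\to[0,1]$ and stationary distribution $\xi$. Throughout, $\gamma\in[1/2,1)$ and $H=1/(1-\gamma)$. We work with the *normalised value* $v=(1-\gamma)V$, which lies in $[0,1]$ and satisfies

$$v=(1-\gamma)\mathcal R+\gamma\mathbf Pv. \tag{1}$$

Expectations are over $s\sim\xi$, $s'\sim\mathbf P(\cdot\mid s)$ and any randomness of the encoder. Norms are weighted by the stationary distribution, so transition functions are non-expansive in $\|\cdot\|_1$ and $\|\cdot\|_2$.

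Suprema over $\mathcal M$ range over finite ergodic chains. To make a chain with fully supported $\xi$ ergodic, we *add restarts*: with a small probability, the next state is drawn from $\xi$. This preserves $\xi$ and changes $v$ continuously.

### 3.2 Optimal Transport MDPs

OT-MDPs minimise a transport cost between the stationary transition distributions of the real and latent models [12, Eq. (7)]. Equivalently, they minimise over encoders of transitions whose output distribution $Q$ equals the latent transition distribution $P$ [12, Eq. (8)]. The encoder is then restricted to the form $(s,s')\mapsto(\phi(s),\phi(s'))$, and the constraint $Q=P$ is relaxed to a penalty. The value equivalence cost of a state $s$ and a latent state $z$ is $c_{\mathrm{value}}=|V(s)-\overline V(z)|$. We study the restriction, keeping the constraint exact.

## 4 MATCHING TRANSITIONS THROUGH AN ENCODER

In this section, we define three classes of encoders, analyse the largest, and introduce the example behind our horizon-dependent lower bounds.

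### 4.1 Problem Formulation

**Definition 4.1.** A *transition encoder* is a random map $(s,s')\mapsto(z,z')$ into a finite latent space such that $z$ and $z'$ have the same distribution. Its *matched model*, on the latent states of positive probability, is

$$\overline{\mathbf P}(j\mid i)=\Pr(z'=j\mid z=i),\qquad \overline{\mathcal R}(i)=\mathbb E[\mathcal R(s)\mid z=i].$$

Its *cost* is $\mathbb E|v(s)-\bar v(z)|$, where $\bar v$ is the normalised value of the matched model. A *state encoder* $\phi$ draws $z\sim\phi(\cdot\mid s)$ and $z'\sim\phi(\cdot\mid s')$ independently.

The constraint $Q=P$ forces this choice of $\overline{\mathbf P}$. We discuss freely learned latent rewards in Section 7. The latent chain need not be ergodic, although restarts make it so at an arbitrarily small change in cost.

Let $\mathsf K_k$, $\mathsf S_k$ and $\mathsf D_k$ be the infimum costs of transition encoders, state encoders and deterministic state encoders with at most $k$ latent states. Then

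$$\mathsf K_k\le\mathsf S_k\le\mathsf D_k\le1/2,$$

where the last bound uses the constant encoder. Writing $u=\bar v(z)$ and $u'=\bar v(z')$, the latent Bellman equation gives

$$\mathbb E\big[F(z)\,\big(u-\gamma u'-(1-\gamma)\mathcal R(s)\big)\big]=0\quad\text{for every function }F. \tag{2}$$

### 4.2 Unrestricted Transport

We first show that the horizon does not affect the rate for transition encoders.

**Theorem 4.2.** *For every $k\ge1$, we have $\frac1{8k}\le\sup_{\mathcal M}\mathsf K_k\le\frac1{2k}$.*

*Proof.* Let $z\in\{1,\dots,k\}$ be the quantile bin of $v(s)$, splitting atoms at random so that $z$ is uniform. Define

$$x_j=\mathbb E[v(s)\mid z=j],\qquad y_j=\mathbb E[v(s')\mid z=j].$$

Since $v(s')$ has the same distribution as $v(s)$, its integral over any event of probability $i/k$ is at most the integral of $v(s)$ over the top $i$ bins. Thus the sum of any $i$ entries of $y$ is at most the sum of the $i$ largest entries of $x$, with equality for $i=k$. By the Hardy–Littlewood–Pólya theorem [8], these conditions imply $y=Dx$ for a doubly stochastic matrix $D$.

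Draw $z'\sim D(z,\cdot)$. Then $z'$ is uniform and $\overline{\mathbf P}=D$. Averaging Eq. (1) given $z$ yields $x=(1-\gamma)\overline{\mathcal R}+\gamma Dx$, so $\bar v=x$. The bins occupy value intervals whose lengths $w_j$ sum to at most one. The mean absolute deviation in bin $j$ is at most $w_j/2$, so the cost is at most $1/(2k)$.

For the lower bound, take $2k$ equally likely absorbing states with rewards $i/(2k-1)$, for $0\le i<2k$. After adding sufficiently rare restarts, their values are at least $1/(2k)$ apart. At least $k$ of these values are at distance at least $1/(4k)$ from all $k$ latent values. □

### 4.3 The Problem With Separate Encoding

A random walk crosses the boundary between two latent states many times without making progress. The matched model treats each crossing as a full move, and so mixes too quickly. The following chain isolates this effect.

**Definition 4.3 (Corridor).** For an integer $n\ge2$, let

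$$f=\min\Big\{\frac1{4n},\frac n{8H}\Big\},\qquad \mu=\frac12-(n-1)f\ge\frac14.$$

The *corridor* of length $n$ has states $0,\dots,n$. The ends have stationary mass $\mu$ and the interior states have mass $2f$. State $s$ moves to each neighbour with probability $f/\xi(s)$ and otherwise stays in place. Let $g(s)=2s/n-1$ and $h=H(g-\gamma\mathbf Pg)$. For a *centre* $c$ and *amplitude* $\ell>0$, the reward is $\mathcal R=c+\ell h$.

The corridor is ergodic and reversible, and $v=c+\ell g$. In the interior, $h=g$. At the ends, $|h-g|=2\gamma Hf/(\mu n)\le1$. Hence

$$|\mathcal R-v|\le\ell,\qquad|\mathcal R-c|\le2\ell. \tag{3}$$

**Lemma 4.4.** *On a corridor, every state encoder with at most $n/2$ latent states has cost at least $\ell Hf/(4n)$.*

*Proof.* Both value functions commute with affine changes of reward, so we may take $c=0$ and $\ell=1$. Let $e=u-v(s)$ and $e'=u'-v(s')$. Since $z$ and $s'$ are independent given $s$, Eqs. (1) and (2) give $\mathbb E[u(e-\gamma e')]=0$. By reversibility, $(s,z)$ and $(s',z')$ are exchangeable, so

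$$\mathbb E[v(s)(e-\gamma e')]=\mathbb E[e\,(v(s)-\gamma v(s'))]=(1-\gamma)\mathbb E[e\,\mathcal R(s)].$$

Subtracting the two identities and using Eq. (3),

$$(1-\gamma)\mathbb E e^2+\frac\gamma2\mathbb E(e-e')^2=\mathbb E[e(e-\gamma e')]\le2(1-\gamma)\mathbb E|e|.$$

As $\gamma\ge1/2$, it follows that $\mathbb E|e|\ge\frac H8\,\mathbb E(e-e')^2$.

Now draw labels $z_i\sim\phi(\cdot\mid i)$ independently for $i=0,\dots,n$, and put $e_i=\bar v(z_i)-v(i)$. Starting at $0$, jump to the last position carrying the current label, take one step to the right, and repeat until reaching $n$. Each label is left only once, so there are fewer than $n/2$ single steps. The jumps therefore cover at least $n/2$ edges. Across a jump of length $d$, the latent value is unchanged and $e_i$ falls by $2d/n$. Thus $\sum_{i<n}|e_{i+1}-e_i|\ge1$ for every draw.

Each directed edge has stationary probability $f$. By Cauchy–Schwarz,

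$$\mathbb E(e-e')^2\ge2f\sum_{i<n}\mathbb E(e_{i+1}-e_i)^2\ge\frac{2f}n,$$

which completes the proof. □

**Lemma 4.5.** *On a corridor, $\mathsf K_k<2fn\ell/(k-2)$ for every $k\ge3$.*

*Proof.* Give each end its own latent state, and group the interior states into $k-2$ value bins of width $2\ell/(k-2)$. This defines $z$. For interior bins, set $z'=z$. For the ends, switch to the opposite end with probability $f/(\mu n)$ and otherwise stay. This preserves the distribution of $z$.

Substitution in the latent Bellman equation shows that $\bar v(z)=\mathbb E[v(s)\mid z]$. The error is zero at the ends. The interior has mass $2f(n-1)$ and mean error at most $\ell/(k-2)$. □

## 5 STOCHASTIC STATE ENCODERS

We now construct state encoders that are optimal up to constants. The construction uses only $v$ and its stationary distribution.

### 5.1 Balanced Rounding

Suppose that we round $v(s)$ without bias to one of two neighbouring nodes. The Bellman residual of a node then equals its offset from the mean value of the states rounded to it. We choose the nodes so that the contributions from its two sides cancel. For $a<b$, define

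$$\Phi(a,b)=\mathbb E\Big[\frac{(v-a)(b-v)}{b-a}\,\mathbf 1\{a<v<b\}\Big],\qquad v=v(s).$$

This is continuous in $b$ and satisfies

$$\Phi(a,b)\le\tfrac14(b-a)\Pr(a<v<b). \tag{4}$$

**Algorithm 1** Balanced rounding

**Input:** a threshold $A>0$

1. Set $x_0=0$ and $j=0$.
2. While $\Phi(x_j,1)>A$, choose $x_{j+1}\in(x_j,1)$ with $\Phi(x_j,x_{j+1})=A$ and increment $j$.
3. Set $M=j+1$ and $x_M=1$.
4. If $v(s)\in[x_{i-1},x_i]$, encode $s$ as $i$ with probability $(v(s)-x_{i-1})/(x_i-x_{i-1})$, and as $i-1$ otherwise.

We call the intervals created in step 2 *full*. They exist by the intermediate value theorem.

**Lemma 5.1.** *Algorithm 1 creates fewer than $1/(2\sqrt A)$ full intervals. Its encoder has at most $M+1$ latent states and cost at most $2(M+H)A$.*

*Proof.* By Eq. (4), a full interval with length $w_j$ and interior mass $p_j$ has $\sqrt{w_jp_j}\ge2\sqrt A$. At every stage, $\sum w_j<1$ and $\sum p_j\le1$. Cauchy–Schwarz gives the first claim.

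Let $\Phi_j=\Phi(x_{j-1},x_j)$ for $1\le j\le M$, and let $\Phi_0=\Phi_{M+1}=0$. The rounding probabilities give

$$\mathbb E|x_z-v(s)|=2\sum_j\Phi_j\le2MA,\qquad \mathbb E\big[(x_j-v(s))\mathbf 1\{z=j\}\big]=\Phi_j-\Phi_{j+1}.$$

Consider the residual $\rho=x-(1-\gamma)\overline{\mathcal R}-\gamma\overline{\mathbf P}x$. Unbiasedness gives $(\overline{\mathbf P}x)(j)=\mathbb E[v(s')\mid z=j]$. By Eq. (1),

$$\rho(j)=x_j-\mathbb E[v(s)\mid z=j].$$

Therefore $\|\rho\|_1=\sum_{j=0}^M|\Phi_j-\Phi_{j+1}|$. The sequence $(\Phi_j)$ is $0,A,\dots,A,\Phi_M,0$ with $\Phi_M\le A$, so $\|\rho\|_1\le2A$.

Finally, $x-\bar v=\rho+\gamma\overline{\mathbf P}(x-\bar v)$ implies $\|x-\bar v\|_1\le2HA$. The triangle inequality gives the stated cost. □

Notably, the horizon multiplies the rounding error of a single interval, although there are $M$ intervals.

### 5.2 Optimality

We first determine the worst-case cost.

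**Theorem 5.2.** *For every $k\ge2$,*

$$\max\Big\{\frac1{8k},\ \min\Big\{\frac H{256k^2},\frac1{128}\Big\}\Big\}\le\sup_{\mathcal M}\mathsf S_k\le\min\Big\{\frac12,\ \frac1{2(k-1)}+\frac H{2(k-1)^2}\Big\}.$$

*Proof.* Apply Lemma 5.1 with $A=1/(4(k-1)^2)$. There are at most $k-2$ full intervals, so $M\le k-1$, which gives the upper bound. The lower bound follows from Theorem 4.2 and from Lemma 4.4 with $n=2k$, $c=1/2$ and $\ell=1/4$. □

The same algorithm adapts to environments whose unrestricted cost is far below $1/k$.

**Theorem 5.3.** *Let $k,\beta\ge3$ be integers. Then the following hold.*

1. *Every chain satisfies $\mathsf S_{\beta k}\le\mathsf S_{2k+2}\le(5+2H/k)\,\mathsf K_k$.*
2. *Some finite ergodic chain satisfies $\mathsf S_{\beta k}\ge\dfrac{1+H/k}{192\beta^2}\,\mathsf K_k>0$.*

*Proof.* (1) Fix $\kappa>\mathsf K_k$. The latent values of an encoder with cost below $\kappa$ form a set $C$ with $|C|\le k$ and $\mathbb E\operatorname{dist}(v,C)\le\kappa$. Run Algorithm 1 with $A=\kappa/k$. If $(a,b)$ contains no point of $C$, then

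$$\Phi(a,b)\le\mathbb E\big[\min\{v-a,b-v\}\mathbf 1\{a<v<b\}\big]\le\mathbb E\big[\operatorname{dist}(v,C)\mathbf 1\{a<v<b\}\big].$$

Hence at most $k$ full intervals have interiors that avoid $C$, and at most $k$ have interiors that meet it. Thus $M\le2k+1$. Lemma 5.1 bounds the cost by $2(2k+1+H)\kappa/k\le(5+2H/k)\kappa$. Let $\kappa\downarrow\mathsf K_k$.

(2) On the corridor with $n=2\beta k$, $c=1/2$ and $\ell=1/4$, Lemmas 4.4 and 4.5 give

$$\frac{\mathsf S_{\beta k}}{\mathsf K_k}\ge\frac{H(k-2)}{8n^2}\ge\frac H{96\beta^2k}.$$

The hard chain of Theorem 4.2 for $\beta k$ latent states has $\mathsf S_{\beta k}\ge1/(8\beta k)$ and $\mathsf K_k\le1/(2k)$, so its ratio is at least $1/(4\beta)$. Both chains have more than $k$ distinct values, so $\mathsf K_k>0$. The one with the larger ratio proves the claim. □

## 6 DETERMINISTIC STATE ENCODERS

Röpke et al. [12, Theorem 4.3] justify deterministic encoders when the latent space can represent the exact bisimulation classes. We show that the situation changes under a budget on the number of latent states.

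For a deterministic encoder, regard $u=\bar v\circ\phi$ as a function on $\mathcal S$, and let $\Pi$ denote conditional expectation given $\phi(s)$. The two Bellman equations yield

$$v-u=(v-\Pi v)+\gamma\,\Pi\mathbf P(v-u). \tag{5}$$

**Theorem 6.1.** *Let $k,\beta\ge3$ be integers. Then the following hold.*

1. *Every chain satisfies $\mathsf D_{\beta k}\le\mathsf D_k\le2H\,\mathsf K_k$.*
2. *Some finite ergodic chain satisfies $\mathsf D_{\beta k}\ge\dfrac H{6400\beta^2}\,\mathsf K_k>0$.*

*Proof.* (1) Take $\kappa$ and $C$ as in the proof of Theorem 5.3, and encode each state by a point of $C$ nearest to its value. Then $\|v-\Pi v\|_1\le2\kappa$, and Eq. (5) gives $\|v-u\|_1\le2H\kappa$.

(2) Take $m=\lfloor k/3\rfloor$ disjoint, equally weighted corridors of length $n=20\beta$. Give them centres $j/(m+1)$, for $1\le j\le m$, and a common small amplitude $\ell$. Applying Lemma 4.5 with three latent states per corridor gives $\mathsf K_k<2fn\ell$.

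Consider a deterministic encoder with at most $\beta k\le5\beta m$ states. If it merges states of different corridors, its cost is at least

$$\min_s\xi(s)\cdot\Big(\frac1{m+1}-2\ell\Big),$$

which exceeds $\ell Hf/(8n)$ for small $\ell$. Otherwise, its matched model is the disjoint union of the matched models of the corridors. At least half of the corridors use at most $10\beta=n/2$ latent states, so Lemma 4.4 again gives cost at least $\ell Hf/(8n)$. The ratio therefore strictly exceeds $H/(16n^2)$.

It remains to add restarts. There are finitely many partitions, and the cost of each is continuous in the restart probability. The cost of the transition encoder from Lemma 4.5 is also continuous, since its matched model does not change. Sufficiently rare restarts preserve the inequality and leave more than $k$ distinct values. □

This example uses a tiny amplitude, so its absolute cost is small. A large absolute cost requires tightly packed corridors. An encoder may then connect neighbouring corridors through shared latent states, and use these connections to offset its errors. We rule this out by arranging the corridors along a Cantor-like set with gaps at every scale.

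**Theorem 6.2.** *Let $k\ge1$ and $r=\max\{1,k/\sqrt H\}$. Then*

$$\frac1{4000\,r\,(7+\log_2r)}\le\sup_{\mathcal M}\mathsf D_k\le\frac1{2r}.$$

The upper bound is the classical one [15, 16]. Both bounds are proved in Appendix A. Inverting Theorems 4.2, 5.2 and 6.2 gives the required latent sizes.

**Corollary 6.3.** *For $\varepsilon$ below an absolute constant, the number of latent states needed to guarantee cost at most $\varepsilon$ on every finite ergodic chain is*

1. *$\Theta(1/\varepsilon)$ for transition encoders;*
2. *$\Theta(1/\varepsilon+\sqrt{H/\varepsilon})$ for stochastic state encoders;*
3. *$\Omega\big(\sqrt H/(\varepsilon\log(1/\varepsilon))\big)$ and $O(\sqrt H/\varepsilon)$ for deterministic state encoders.*

## 7 CONSEQUENCES FOR OT-MDPS

**The latent critic.** Eq. (2) is the fixed-point equation of tabular one-step TD learning on latent states. For such a critic, the local value loss $L_V$ in the planning bound of [12, Theorem 6.1] equals $H$ times our cost. For each $k\ge\sqrt H$, Theorem 6.2 thus gives a single-action environment in which every deterministic $k$-state encoder has

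$$L_V=\Omega\Big(\frac{H^{3/2}}{k\log(2+k/\sqrt H)}\Big).$$

**Learned rewards.** OT-MDPs learn the latent reward and add a term $\lambda L_{\mathcal R}$ to the cost. Keep the matched transitions, but use any latent reward $\widetilde{\mathcal R}$, with normalised value $\tilde v$. Non-expansiveness and Jensen's inequality give

$$\|\tilde v-\bar v\|_1\le\|\widetilde{\mathcal R}-\overline{\mathcal R}\|_1\le\mathbb E|\mathcal R(s)-\widetilde{\mathcal R}(z)|=L_{\mathcal R}.$$

Our lower bounds on cost therefore also apply to $(\mathbb E\,c_{\mathrm{value}}+\lambda L_{\mathcal R})/H$ whenever $\lambda\ge H$. Our upper bounds concern the value term only.

**Steady-state matching.** In Theorem 4.2, $z$ is computed from $s$ alone, and its distribution is stationary for $D$. This is what the steady-state regulariser of [6] asks for. Matching state distributions is thus compatible with cost $1/(2k)$ at every horizon. The dependence on $H$ arises from matching separately encoded *pairs*. Our lower bounds do not cover weakly penalised objectives, or critics trained on an unmatched model.

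## 8 CONCLUSION

We quantify the price of state encoders in OT-MDPs for a fixed policy, under exact transition matching and averaged rewards. Given a constant factor more latent states, balanced rounding loses a factor of $\Theta(1+H/k)$ against unrestricted transport in the worst case, which is the best possible order. Deterministic encoders can lose $\Theta(H)$ at every latent size. The logarithmic gap in Theorem 6.2 remains open. Further directions include encoders with memory and learning the balanced nodes while the policy changes.

## A PROOF OF THEOREM 6.2

We repeat the statement before proving it.

**Theorem A.1.** *Let $k\ge1$ and $r=\max\{1,k/\sqrt H\}$. Then*

$$\frac1{4000\,r\,(7+\log_2r)}\le\sup_{\mathcal M}\mathsf D_k\le\frac1{2r}.$$

*Proof.* For the upper bound, use $k$ value bins of equal width, so that $\|v-\Pi v\|_2\le1/(2k)$. The two terms on the right of Eq. (5) are orthogonal. Hence

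$$\|v-u\|_2^2\le\frac1{4k^2}+\gamma^2\|v-u\|_2^2,$$

and the cost is at most $\sqrt H/(2k)$. Together with $\mathsf D_k\le1/2$, this gives the claim. We turn to the lower bound.

**The chain.** Let $n=\lceil\sqrt{2H}\rceil$. Then $n\ge2$ and $2H\le n^2\le5H$, so corridors of length $n$ have $f=1/(4n)$. Let $m=2^L$, with $L\ge0$, be the smallest power of two such that $m\ge4k/n$. Then $m\le6r$ and $L+4\le7+\log_2r$. Set

$$\ell=\frac1{m(L+4)}.$$

A *block* of level $0$ is a closed interval of length $4\ell$. A block of level $i\ge1$ consists of two blocks of level $i-1$ and an open *gap* of length $2^i\ell$ between them. Its length is $2^i(i+4)\ell$, so we may take $[0,1]$ as the block of level $L$.

Centre one corridor of length $n$ and amplitude $\ell$ in each level-$0$ block. Give each of these $m$ disjoint corridors mass $1/m$. By Eq. (3), rewards lie in $[0,1]$. Every state has mass at least $1/(2nm)$, and every directed edge between neighbours has stationary probability $1/(4nm)$.

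Call a real number *outer* if it lies in the interior of no level-$0$ block. Outer points are at distance at least $\ell$ from every value $v(s)$.

**The current across a threshold.** Fix a deterministic encoder with at most $k$ states and cost $\varepsilon$. Write $e=u-v$. Define a measure $\nu$ and a function $J\ge0$ on the real line by

$$\nu(B)=\mathbb E\big[|e|\,(\mathbf 1\{v\in B\}+\mathbf 1\{u\in B\})\big],\qquad J(t)=\mathbb E\big[(u-u')\mathbf 1\{u'\le t<u\}\big].$$

The total mass of $\nu$ is $2\varepsilon$. Reversibility gives $\mathbb E[(u-u')\mathbf 1\{u>t,\,u'>t\}]=0$. Taking $F=\mathbf 1\{u>t\}$ in Eq. (2) therefore yields

$$\gamma H\,J(t)=\mathbb E[(\mathcal R-u)\mathbf 1\{u>t\}].$$

Let $t_1<t_2$ be outer and put $W=(t_1,t_2]$. The event $\{v\in W\}$ is a union of corridors, and $\mathcal R-v$ has mean zero on each. Thus

$$\gamma H\big(J(t_1)-J(t_2)\big)=\mathbb E\big[(\mathcal R-u)\mathbf 1\{u\in W\}-(\mathcal R-v)\mathbf 1\{v\in W\}\big].$$

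If both $u$ and $v$ lie in $W$, the integrand equals $-e$. If exactly one does, an outer point lies between them, so $|e|\ge\ell$. Eq. (3) then bounds the integrand in absolute value by $2|e|$. Since $\gamma\ge1/2$, we obtain

$$|J(t_1)-J(t_2)|\le\frac{4\,\nu((t_1,t_2])}H\qquad\text{for all outer }t_1<t_2. \tag{6}$$

**Windows.** A *window* for a block $I$ is an interval $W=(t_1,t_2]\supseteq I$ that meets no level-$0$ block outside $I$ and whose endpoints are outer zeros of $J$. Since $u\in[0,1]$, the interval $(-1,2]$ is a window for $[0,1]$. Let $\eta=1/160$. A window for a level-$i$ block is *cheap* if

$$\nu(W)<\eta\,2^i\ell/m,$$

and *expensive* otherwise.

*Claim 1. If a block of level $i\ge1$ has a cheap window, then $J$ has a zero in its central gap.*

Let $G=2^i\ell$ be the length of the gap. Eq. (6) gives $J(t)<4\eta G/(mH)$ throughout the gap. Suppose that $J$ has no zero there. For each $t$ in the gap, there is then an edge $(s,s')$ with $u(s')\le t<u(s)$. Its contribution to $J(t)$ shows that

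$$0<u(s)-t\le u(s)-u(s')\le4nm\,J(t)<\frac{16n\eta G}H\le\frac{80\eta G}n=\frac G{2n}.$$

Divide the middle half of the gap into $n$ intervals of the form $(t,t+G/(2n)]$. Each contains $u(s)$ for some state $s$. These $n$ states are distinct, and each has error at least $G/4$, since the gap contains no true value. Consequently,

$$\nu(W)\ge n\cdot\frac1{2nm}\cdot\frac G4=\frac G{8m},$$

which contradicts cheapness.

*Claim 2. If a level-$0$ block has a cheap window, then its corridor uses more than $n/2$ latent states and shares none of them with another corridor.*

No edge has latent values on opposite sides of a zero of $J$. As corridors are connected, each has $u\in W$ either on all of its states or on none. Suppose that the block's own corridor has $u\notin W$, or that another corridor has $u\in W$. Then $|e|\ge\ell$ throughout that corridor and $\nu(W)\ge\ell/m$, contradicting cheapness.

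Hence $\{u\in W\}$ is exactly the block's corridor. Its latent states are not shared, and on them the matched model is that of the single corridor. The cost conditional on this corridor is at most $m\,\nu(W)<\ell/160$. With at most $n/2$ latent states, Lemma 4.4 would give a cost of at least $\ell H/(16n^2)\ge\ell/80$. This proves the claim.

**Counting.** Start from the window $(-1,2]$. Whenever a block of positive level has a cheap window, split that window at a zero supplied by Claim 1. This gives windows for its two sub-blocks. The process ends with disjoint windows, each of which is either expensive or a cheap window of level $0$.

By Claim 2, there are fewer than $2k/n\le m/2$ windows of the second kind. The expensive windows therefore account for more than $m/2$ corridors, and carry $\nu$-mass at least $\eta\ell/m$ per corridor. Thus $2\varepsilon\ge\eta\ell/2$, and

$$\varepsilon\ge\frac\ell{640}\ge\frac1{3840\,r\,(7+\log_2r)}.$$

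Finally, there are finitely many partitions, and their costs are continuous in the restart probability. Adding sufficiently rare restarts gives an ergodic chain on which the bound holds with $4000$ in place of $3840$. □
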